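# Unit charges as pairs of half charges: a Kostlan theorem for real isotropic random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plasma picture of a real random matrix, a real eigenvalue is a half charge on a wall, and a complex conjugate pair is a unit charge with its image. We ask whether the weight of the unit charges is determined by that of the half charges. We consider almost surely invertible matrices whose law is invariant under left and right multiplication by orthogonal matrices, and write $a_1,\dots,a_N$ for the diagonal of the triangular factor in the QR decomposition. When this diagonal has a density, we show that a unit charge has the weight of two half charges at a Cauchy distributed separation.

Two consequences need no density. First, in distribution, the moduli of the eigenvalues are obtained from $a_1,\dots,a_N$ by replacing some disjoint pairs by their geometric means. This is a real version of Kostlan's theorem. Second, the mean eigenvalue distribution is an explicit functional of the consecutive pairs $(a_j,a_{j+1})$. For prescribed singular values, bounded away from $0$ and $\infty$ and with a non-degenerate limit law, we deduce a square root law for the mean density of real eigenvalues.

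For products of real Ginibre, inverse Ginibre and truncated orthogonal matrices, we obtain the weight of the complex eigenvalues as a single integral. For even $N$, with at least two rows deleted in each truncation and under a growth condition on the factors, all bulk correlations near the real axis converge to those of the real Ginibre ensemble. The same holds at the outer edge if there are no inverse factors.

## 1 Introduction

For an $N\times N$ matrix with independent standard complex Gaussian entries, the eigenvalue probability density function (PDF) is proportional to

$$\prod_{j=1}^N e^{-|z_j|^2}\prod_{i<j}|z_j-z_i|^2. \tag{1.1}$$

This is the Boltzmann factor of a plasma of unit charges. Kostlan [19] deduced from (1.1) that the set of moduli $\sqrt2\,|z_j|$ is distributed as a set of independent chi variables $\chi_2,\chi_4,\dots,\chi_{2N}$. In other words, the moduli are distributed as the diagonal entries of the triangular factor in the QR decomposition. In this form the statement is implicit, for all bi-unitarily invariant matrices, in [7, 18].

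With real entries the situation is different. Suppose there are $k$ real eigenvalues $\lambda_i$, and $l=(N-k)/2$ eigenvalues $z_j=x_j+\mathrm iy_j$ in the upper half plane $\mathbb C_+$. The PDF in this sector is [8, 20]

$$\frac{2^{l}}{Z_N\,k!\,l!}\,|\Delta|\prod_{i=1}^k w(|\lambda_i|)\prod_{j=1}^l w_c(z_j),\qquad Z_N=2^{N(N+1)/4}\prod_{j=1}^N\Gamma(j/2). \tag{1.2}$$

Here $\Delta$ is the Vandermonde product of all $N$ eigenvalues, and

$$w(a)=e^{-a^2/2},\qquad w_c(z)=e^{y^2-x^2}\operatorname{erfc}(\sqrt2\,y). \tag{1.3}$$

Kostlan's argument uses rotational invariance, which is now absent. Radial statistics have instead been studied through the Pfaffian structure; see [5] for recent work.

Forrester [11] reads (1.2) as a plasma bounded by a Neumann wall, with half charges on the wall and unit charges off it. He does the same for the real spherical and truncated orthogonal ensembles. In each case $w_c$ comes from a separate computation, and contains a factor which has to be treated as an additional external potential. For products of three or more matrices he notes that no closed form of $w_c$ is available, and leaves its asymptotics open [11, §2.5].

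This description invites a question which does not seem to have been asked. Are the weights of the two species independent data, or can a unit charge be built from two half charges? We show that it can, by a rule which does not depend on the ensemble. In all the examples just named the rule is

$$w_c(z)=\frac1\pi\int_{-\infty}^\infty w\Big(\sqrt{|z|^2+s^2}+s\Big)\,w\Big(\sqrt{|z|^2+s^2}-s\Big)\,\frac{y\,ds}{s^2+y^2}. \tag{1.4}$$

Section 2 gives the general form of (1.4), for bi-orthogonally invariant matrices whose QR diagonal has a density. In Section 3 we undo the pairing and obtain a real Kostlan theorem. For the real Ginibre ensemble it says that the moduli arise from independent $\chi_1,\dots,\chi_N$ on replacing some disjoint pairs by their geometric means. We also obtain exact one-point densities, and apply them to matrices with prescribed singular values. Section 4 treats products. There we find the asymptotics of $w_c$ and, under the conditions of Theorem 7, the limiting correlations near the real axis.

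## 2 The eigenvalue PDF for real isotropic ensembles

Call a random real $N\times N$ matrix $X$ *isotropic* if it is almost surely invertible and $O_1XO_2$ has the law of $X$ for all $O_1,O_2\in\mathrm O(N)$. Write $X=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. We call this diagonal $a=(a_1,\dots,a_N)$ the *QR diagonal*.

For complex matrices the passage from singular values to eigenvalues was worked out by Kieburg and Kösters [18]. For real matrices, the relation between the QR decomposition and the sector in which all eigenvalues are real was used by Reddy [24]. The following result covers every sector.

**Theorem 1.** *Let $X$ be isotropic, and suppose its QR diagonal has a density, written as $F(a)\prod_j a_j^{N-j}$. Then $F$ is symmetric, and the eigenvalue PDF in the sector $(k,l)$ is*

$$\frac{2^{l-N}}{k!\,l!}\,|\Delta|\;\mathbb E\,F\big(|\lambda_1|,\dots,|\lambda_k|,\alpha_1^+,\alpha_1^-,\dots,\alpha_l^+,\alpha_l^-\big). \tag{2.1}$$

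*Here $\alpha_j^\pm=\sqrt{|z_j|^2+y_j^2C_j^2}\pm y_jC_j$, and the $C_j$ are independent standard Cauchy variables.*

The case $l=0$ identifies $F$ as the weight of $N$ half charges. So this one sector determines all the others.

*Proof when $X$ has a density.* (This restriction is removed in Section 3.2.) The density $f$ can be taken to be a function of the singular values. The Jacobian of the QR decomposition is a constant multiple of $\prod_j a_j^{N-j}$, so

$$F(a)=c_N\int f(\operatorname{diag}(a)+T)\,dT, \tag{2.2}$$

where $T$ runs over the strictly upper triangular matrices.

Consider block upper triangular matrices with diagonal blocks of sizes one and two, and integrate $f$ over the entries above the diagonal blocks. The result depends only on the singular values of the individual blocks. Indeed, multiplication on either side by a block diagonal orthogonal matrix preserves both $f$ and the measure of integration.

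The singular values of a $2\times2$ block $Z$ are determined by the pair $\big(|\det Z|,\ \operatorname{Tr}Z^TZ-2|\det Z|\big)$. For the two kinds of block we need, this pair is

$$\begin{bmatrix}\alpha^+&t\\0&\alpha^-\end{bmatrix}:\ \big(\alpha^+\alpha^-,\ (\alpha^+-\alpha^-)^2+t^2\big),\qquad\quad \begin{bmatrix}x&b\\-c&x\end{bmatrix}:\ \big(|z|^2,\ u^2\big), \tag{2.3}$$

where $bc=y^2$ and $u=b-c$. The first pair is symmetric in $\alpha^\pm$. Hence (2.2) is invariant under adjacent transpositions, and $F$ is symmetric.

Edelman's Jacobian for the real Schur decomposition [8, §5] gives the eigenvalue PDF as

$$c_{k,l}\,|\Delta|\int f\big(\operatorname{diag}(\lambda_1,\dots,\lambda_k,Z_1,\dots,Z_l)+T\big)\,dT\prod_{j=1}^l\frac{|u_j|\,du_j}{\sqrt{u_j^2+4y_j^2}}. \tag{2.4}$$

Here each $Z_j$ is of the second kind in (2.3), $T$ lies above the diagonal blocks, and $c_{k,l}$ does not depend on $f$.

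Now $\alpha^+\alpha^-=|z|^2$, and $v=\alpha^+-\alpha^-=2yC$ has density $2y/(\pi(v^2+4y^2))$. Passing to polar coordinates shows that, for any $h\ge0$,

$$\iint_{\mathbb R^2} h(v^2+t^2)\,\frac{2y\,dv\,dt}{\pi(v^2+4y^2)}=\int_{\mathbb R}h(u^2)\,\frac{|u|\,du}{\sqrt{u^2+4y^2}}. \tag{2.5}$$

Applying (2.3) and (2.5) to each block turns (2.4) into (2.1), up to a constant independent of $f$.

To fix the constant, take $X$ Gaussian. Then $F(a)=2^NZ_N^{-1}\prod_je^{-a_j^2/2}$. We have $(\alpha^+)^2+(\alpha^-)^2=2|z|^2+4y^2C^2$ and

$$\mathbb E\,e^{-Y^2C^2}=e^{Y^2}\operatorname{erfc}(Y),\qquad Y\ge0. \tag{2.6}$$

So (2.1) agrees with (1.2), constant included. $\square$

The $2\times2$ step (2.5) is classical in another setting. It is the computation which expresses the elliptic terms of the Selberg trace formula through the Abel transform [25].

## 3 Moduli of the eigenvalues and consequences for the spectral density

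### 3.1 Two sum rules for the pairing

Put $z=re^{\mathrm i\theta}$ and $\alpha^\pm=re^{\pm t}$, so that $\sinh t=C\sin\theta$. The density of $t$ is

$$P_\theta(t)=\frac{\sin\theta\cosh t}{\pi(\sinh^2t+\sin^2\theta)}=\frac2\pi\sum_{n=1,3,5,\dots}e^{-n|t|}\sin n\theta\qquad(t\ne0).$$

It follows that, for every integer $n$,

$$\int_0^\pi\sin(n\theta)\,P_\theta(t)\,d\theta=\operatorname{sgn}(n)\,e^{-|nt|}\,\mathbf 1_{n\text{ odd}}. \tag{3.1}$$

Fix distinct positive numbers $\alpha_1,\dots,\alpha_N$, and set $r_{ij}=\sqrt{\alpha_i\alpha_j}$ and $t_{ij}=\frac12|\log(\alpha_i/\alpha_j)|$. A *configuration* consists of

- a set $\mathcal M$ of $l$ disjoint pairs of indices,
- an angle $\theta_{ij}\in(0,\pi)$ for each pair in $\mathcal M$,
- a sign $\varepsilon_i$ for each of the $k=N-2l$ unpaired indices.

Its *spectrum* consists of the numbers $\varepsilon_i\alpha_i$ and $r_{ij}e^{\pm\mathrm i\theta_{ij}}$. On configurations, with all values of $l$ allowed, define the measure

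$$dW_\alpha=2^{-k-l}\,|\Delta|\prod_{\{i,j\}\in\mathcal M}P_{\theta_{ij}}(t_{ij})\,d\theta_{ij}.$$

We have $r\,dr\,dt=\frac12\,d\alpha^+d\alpha^-$, and there are $N!/(k!\,l!\,2^l)$ choices of $\mathcal M$ with $l$ pairs. For symmetric $F$, formula (2.1) is therefore equivalent to the statement that

$$\mathbb E\,\Psi(\operatorname{spec}X)=\frac1{N!}\int_{(0,\infty)^N} F(\alpha)\Big(\int\Psi\,dW_\alpha\Big)\,d\alpha \tag{3.2}$$

for every bounded continuous function $\Psi$ of the spectrum.

Let $e$ run over the bijections $\{1,\dots,N\}\to\{0,\dots,N-1\}$, and write $\alpha^e=\prod_i\alpha_i^{e_i}$.

**Proposition 2.** *The total mass of $W_\alpha$ is*

$$\int dW_\alpha=\sum_e\alpha^e. \tag{3.3}$$

*If $\alpha_i<\alpha_j$ and $\chi$ is bounded and measurable, then*

$$\int_{\{i,j\}\in\mathcal M}\chi(\theta_{ij})\,dW_\alpha=\Big(\sum_{e:\ e_i=e_j+1}\alpha^e\Big)\int_0^\pi\chi(\theta)\,e^{t_{ij}}\sin\theta\,P_\theta(t_{ij})\,d\theta. \tag{3.4}$$

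*Proof.* First let $N$ be even. Attach a bounded function $\chi_{ij}=\chi_{ji}$ to each pair, and consider

$$\mathcal Z=\int\prod_{\{i,j\}\in\mathcal M}\chi_{ij}(\theta_{ij})\,dW_\alpha.$$

Label the spectrum by $\zeta_i=\varepsilon_i\alpha_i$ for unpaired $i$, and by $\zeta_j=\bar\zeta_i=r_{ij}e^{\mathrm i\theta_{ij}}$ for paired $i<j$. We remove the absolute value in the usual way (cf. [4]):

$$|\Delta|=\det[\zeta_i^{\,p}]_{1\le i\le N,\ 0\le p<N}\ \operatorname{Pf}\Sigma. \tag{3.5}$$

Here $\Sigma$ is antisymmetric. For $i<j$, its entry is $\operatorname{sgn}(\zeta_j-\zeta_i)$ if both indices are unpaired, $-\mathrm i$ if $\{i,j\}\in\mathcal M$, and $0$ otherwise. To check (3.5), note that its right side is unchanged when the indices are permuted in both factors. It is evident when the real points come first in increasing order and each pair is consecutive.

Expand the determinant over $e$, and the Pfaffian over perfect matchings containing $\mathcal M$. The sums over signs and the integrals over angles then factorise over the pairs $i<j$ of the perfect matching.

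A pair outside $\mathcal M$ contributes

$$\frac14\sum_{\varepsilon_i,\varepsilon_j}\operatorname{sgn}(\varepsilon_j\alpha_j-\varepsilon_i\alpha_i)\,(\varepsilon_i\alpha_i)^{e_i}(\varepsilon_j\alpha_j)^{e_j}=\alpha_i^{e_i}\alpha_j^{e_j}A_{ij}.$$

Here $A_{ij}=\operatorname{sgn}(\alpha_j-\alpha_i)$ if the larger of $\alpha_i,\alpha_j$ has an odd exponent and the smaller an even one. Otherwise $A_{ij}=0$.

With $n=e_j-e_i$, a pair in $\mathcal M$ contributes

$$-\tfrac{\mathrm i}2\,r_{ij}^{e_i+e_j}\int_0^\pi e^{\mathrm in\theta}\chi_{ij}(\theta)P_\theta(t_{ij})\,d\theta.$$

Since the sum over $e$ is alternating, only the part antisymmetric in $e_i,e_j$ matters. That part is $\frac12r_{ij}^{e_i+e_j}\int\sin(n\theta)\chi_{ij}P_\theta\,d\theta$.

Call the pair *inverted* if $(\alpha_j-\alpha_i)(e_j-e_i)<0$. Exactly one of the two assignments of its exponents is inverted, and for that one $\alpha_i^{e_i}\alpha_j^{e_j}=r_{ij}^{e_i+e_j}e^{-|n|t_{ij}}$. So we may replace the contribution by $\alpha_i^{e_i}\alpha_j^{e_j}B_{ij}$, which has the same antisymmetric part, where

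$$B_{ij}=\mathbf 1_{\text{inverted}}\;e^{|n|t_{ij}}\int_0^\pi\sin(n\theta)\,\chi_{ij}(\theta)P_\theta(t_{ij})\,d\theta.$$

For fixed $e$, both $A$ and $B$ are antisymmetric matrices. Summing over $\mathcal M$ and the perfect matching gives

$$\mathcal Z=\sum_e\alpha^e\,\operatorname{sgn}(e)\operatorname{Pf}(A+B). \tag{3.6}$$

The factor $\operatorname{sgn}(e)$ is absorbed by ordering the rows and columns according to their exponents.

Take all $\chi_{ij}=1$ and use (3.1). Entries whose exponents have equal parity vanish. If $e_i$ is even and $e_j$ is odd, then

$$A_{ij}=\mathbf 1_{\alpha_j>\alpha_i},\qquad B_{ij}=\mathbf 1_{e_j>e_i}-\mathbf 1_{\alpha_j>\alpha_i}.$$

The dependence on $\alpha$ cancels in the sum, and

$$A_{ij}+B_{ij}=J_{e_ie_j}. \tag{3.7}$$

Here $J$ is the antisymmetric matrix whose entry $J_{pq}$, for $p<q$, is $1$ if $p$ is even and $q$ is odd, and $0$ otherwise.

Repeated expansion along the first odd-indexed row gives $\operatorname{Pf}J=1$, which proves (3.3). Direct multiplication gives

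$$(J^{-1})_{pq}=\delta_{p,q+1}-\delta_{p+1,q}. \tag{3.8}$$

Hence the derivative of the Pfaffian at $J$ in an antisymmetric direction $H$ is $\frac12\operatorname{Tr}J^{-1}H=\sum_pH_{p,p+1}$. Set $\chi_{ij}=1+h\chi$ for one pair, and differentiate (3.6) at $h=0$. Only those $e$ contribute for which this pair is inverted and has adjacent exponents. This gives (3.4).

For odd $N$, adjoin $\alpha_{N+1}=L$, divide both identities by $L^N$, and let $L\to\infty$. Configurations in which the new index is paired have $|\Delta|=O(L^{N-1/2})$ and bounded factors $P_\theta$, so they disappear. The others give $W_\alpha$. On the right sides only the terms with $e_{N+1}=N$ survive. $\square$

### 3.2 A real Kostlan theorem

**Theorem 3.** *Let $X$ be isotropic. On a suitable probability space there are a copy $a$ of its QR diagonal, a copy of its spectrum, and a random set $\mathcal M$ of disjoint pairs of indices, with the following properties.*

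- *The moduli of the real eigenvalues are the $a_i$ with $i$ unpaired.*
- *The non-real eigenvalues form one conjugate pair of modulus $\sqrt{a_ia_j}$ for each $\{i,j\}\in\mathcal M$.*

As with Kostlan's theorem, this is a statement about laws. The two copies need not come from the same realisation of $X$.

*Proof.* Let $K_\alpha=W_\alpha/\sum_e\alpha^e$, which is a probability measure by (3.3). Suppose first that $X$ has a density. The symmetrised density of $a$ is $F(\alpha)\sum_e\alpha^e/N!$, and $\int\Psi\,dK_\alpha$ is symmetric in $\alpha$. So (3.2) reads

$$\mathbb E\,\Psi(\operatorname{spec}X)=\mathbb E\int\Psi\,dK_a. \tag{3.9}$$

Sampling $a$, and then a configuration from $K_a$, gives the coupling.

For the general case, we first note that the eigenvalues of an isotropic matrix are almost surely simple. Given the diagonal matrix $D$ of singular values, the spectrum is distributed as that of $OD$ with $O$ Haar distributed. The discriminant of $OD$ is analytic in $O$. It is non-zero when $O$ is a signed cyclic permutation, and such matrices occur in both components of $\mathrm O(N)$.

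Now put $X_h=X+hG$, with $G$ an independent real Ginibre matrix. This is isotropic and has a density. As $h\to0$, its spectrum and QR diagonal converge to those of $X$, so the couplings have a subsequential weak limit. The asserted relation is a closed condition once the angles are allowed to lie in $[0,\pi]$. Simplicity excludes the endpoints. $\square$

*Completion of the proof of Theorem 1.* Suppose only that $a$ has a density. For each $h>0$, the law of the QR diagonal of $X_h$ multiplied by $\prod_ja_j^{j-N}$ is symmetric. This property passes to the vague limit, so $F$ is symmetric. The function $\alpha\mapsto\int\Psi\,dK_\alpha$ is bounded, and is continuous wherever the coordinates are distinct. Hence (3.9) also passes to the limit. By (3.3) it is equivalent to (3.2), and so to (2.1). $\square$

In the coupling no eigenvalue has modulus above $\max_ja_j$. Moreover $a_j$ is at most the norm of the $j$th column. Thus, for any fixed unit vector $u$,

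$$\Pr\big(\max|\lambda|>t\big)\le N\Pr\big(\|Xu\|>t\big). \tag{3.10}$$

Suppose the singular values are prescribed and lie in a fixed interval $[1/K,K]$. Apply (3.10) to $X$ and $X^{-1}$, and use concentration of measure on the sphere. With probability tending to one, the spectrum lies within $O(\sqrt{\log N/N})$ of the annulus with radii $(N^{-1}\operatorname{Tr}(X^TX)^{-1})^{-1/2}$ and $(N^{-1}\operatorname{Tr}X^TX)^{1/2}$. Convergence of the support was proved by other methods in [16], and with a rate in the unitary case in [3].

### 3.3 One-point densities

Exact one-point densities are known for the real Ginibre [8, 9], spherical [14] and truncated orthogonal [17] ensembles, and for the real eigenvalues of products [12, 13]. The second sum rule gives formulas valid for every isotropic matrix.

**Theorem 4.** *Let $X$ be isotropic, put $t_j=\frac12|\log(a_j/a_{j+1})|$, and let $\varphi$ be bounded and continuous. Then the eigenvalues satisfy*

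$$\mathbb E\sum_{z\in\mathbb C_+}\varphi(z)=\frac1{2\pi}\sum_{j=1}^{N-1}\mathbb E\int_0^\pi\varphi\big(\sqrt{a_ja_{j+1}}\,e^{\mathrm i\theta}\big)\,\frac{\sin^2\theta\,d\theta}{\sin^2\theta+\sinh^2t_j}, \tag{3.11}$$

$$\mathbb E\sum_{\lambda\in\mathbb R}\varphi(|\lambda|)=\mathbb E\,\frac{\varphi(a_1)+\varphi(a_N)}2+\sum_{j=1}^{N-1}\mathbb E\Big[\frac{\varphi(a_j)+\varphi(a_{j+1})}2\tanh t_j\Big]. \tag{3.12}$$

*In particular, the expected number of real eigenvalues is*

$$1+\sum_{j=1}^{N-1}\mathbb E\,\frac{|a_j-a_{j+1}|}{a_j+a_{j+1}}. \tag{3.13}$$

*Proof.* Suppose first that $a$ has a density. List its entries in uniformly random order as $\alpha$, and put $e_i=N-j$ when $\alpha_i=a_j$. Given $\alpha$, the bijection $e$ has probability proportional to $\alpha^e$.

So (3.4) says that the pairs $\{a_i,a_j\}$ selected by $\mathcal M$ have the same mean intensity as the *ascents*, that is, the consecutive pairs with $a_j<a_{j+1}$. Each ascent carries an angle with density $e^{t_j}\sin\theta\,P_\theta(t_j)$.

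Given the unordered pair $\{a_j,a_{j+1}\}$, symmetry of $F$ shows that an ascent has probability

$$\frac{\min(a_j,a_{j+1})}{a_j+a_{j+1}}=\frac{e^{-t_j}}{2\cosh t_j}=\frac{1-\tanh t_j}2.$$

Multiplying by the density of the angle gives (3.11). Subtracting the paired entries from $\sum_j\varphi(a_j)$ gives (3.12).

For general $X$, apply this to $X_h$ and let $h\to0$. The right sides are expectations of bounded continuous functions of $a$. The left sides converge because the eigenvalues of $X$ are simple, so that real ones remain real under a small real perturbation. $\square$

When $a$ has a density, the expected number of conjugate pairs is thus the expected number of ascents of the QR diagonal. For the real Ginibre ensemble, $\Pr(\chi_2<\chi_1)=1-2^{-1/2}$ and $\Pr(\chi_3<\chi_2)=2^{-3/2}$. The expected number of real eigenvalues is then $\sqrt2$ for $N=2$ and $1+\sqrt2/2$ for $N=3$, in agreement with [9].

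### 3.4 Matrices with prescribed singular values

For $O_1DO_2$ with $D$ fixed, the global eigenvalue density is the subject of the single ring theorem [15]. Tarnowski [27] argued, for large real matrices in general, that the density of real eigenvalues is proportional to the square root of the global density. This agrees with the known results for solvable ensembles, including products [22, 26]. We prove it, with the constant, in a setting where no Pfaffian structure is assumed.

**Theorem 5.** *Let $X=O_1D_NO_2$, with $O_1,O_2$ independent and Haar distributed on $\mathrm O(N)$. Suppose $D_N$ is deterministic and diagonal with entries in a fixed interval $[1/K,K]$, and that their empirical distribution converges to a law which is not a point mass. Then the normalised mean eigenvalue distribution converges weakly to a rotation invariant probability density $\sigma$, continuous on an open annulus and zero outside it. For bounded continuous $\varphi$,*

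$$\lim_{N\to\infty}\frac1{\sqrt N}\,\mathbb E\sum_{\lambda\in\mathbb R}\varphi(\lambda)=\int_{\mathbb R}\varphi(x)\sqrt{\frac{\sigma(x)}2}\,dx. \tag{3.14}$$

*Proof.* Put $n=N-j+1\ge2$, and let $B$ be the inverse of the lower right $n\times n$ block of $(X^TX)^{-1}$. This is a Schur complement of $X^TX=R^TR$, so

$$a_j^2=B_{11},\qquad a_{j+1}^2=B_{22}-B_{12}^2/B_{11}.$$

The spectrum of $B$ lies in $[K^{-2},K^2]$, and its law is invariant under conjugation by $\mathrm O(n)$.

Let $n/N\to\tau\in(0,1)$. A bounded deterministic matrix conjugated by a Haar orthogonal matrix is asymptotically free from a deterministic projection [6]. Hence the spectral distribution of $B^{-1}$ converges in probability to a deterministic law $\nu_\tau$. Its variance is $\tau$ times the limiting variance for $(X^TX)^{-1}$, and so is positive. By interlacing, $\nu_\tau$ is continuous in $\tau$. Let $b(\tau)$ and $v(\tau)>0$ be the mean and variance of $1/x$ under $\nu_\tau$.

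Orthogonal invariance gives three facts.

1. In probability, $B_{11}\to b$ and $(B^2)_{11}-B_{11}^2\to v$.
2. Given these two quantities, $B_{12}$ is $((B^2)_{11}-B_{11}^2)^{1/2}$ times a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.
3. The difference $B_{11}-B_{22}$ has the law of $2B_{12}$, as a rotation by $\pi/4$ shows.

It follows that $a_j^2$ and $a_{j+1}^2$ tend to $b(\tau)$ in probability, and that $\mathbb E(a_j^2-a_{j+1}^2)^2=O(1/n)$ uniformly. Moreover

$$n\,\mathbb E(a_j^2-a_{j+1}^2)\to\frac vb,\qquad \sqrt n\,\mathbb E|a_j^2-a_{j+1}^2|\to2\sqrt{\frac{2v}\pi}, \tag{3.15}$$

and both left sides are bounded uniformly in $n$ and $N$.

Sum the first limit over a range of $j$. The sum telescopes, and dominated convergence gives $b'=v/(\tau b)>0$ on $(0,1)$.

Since $t_j\to0$ in probability, (3.11) shows that the normalised mean eigenvalue distribution converges to the law of $\sqrt{b(\tau)}\,e^{\mathrm i\theta}$, with $\tau$ and $\theta$ independent and uniform. Its density is $\sigma=1/(\pi b'(\tau))$ at radius $\sqrt{b(\tau)}$.

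Since $-X$ has the law of $X$, we may take $\varphi$ even in (3.14). We have $\tanh t_j=|a_j^2-a_{j+1}^2|/(a_j+a_{j+1})^2$. By (3.15), the $j$th term of (3.12), multiplied by $\sqrt N$, tends to

$$\varphi(\sqrt b)\,\frac1b\sqrt{\frac v{2\pi\tau}}=\varphi(\sqrt b)\sqrt{\frac{b'}{2\pi b}}.$$

It is bounded by a constant times $(n/N)^{-1/2}$. So the limit in (3.14) is the integral of this expression over $\tau\in(0,1)$. The substitution $x=\sqrt{b(\tau)}$ turns the integral into $\int_0^\infty\varphi(x)\sqrt{2\sigma(x)}\,dx$, as required. $\square$

## 4 Products of real random matrices

### 4.1 The weight of the complex eigenvalues

Say that an isotropic matrix *has weight $w$* if the $a_j$ are independent, with densities proportional to $a^{N-j}w(a)$. Put $M(s)=\int_0^\infty a^{s-1}w(a)\,da$. Up to constant factors, the basic examples are as follows.

| Matrix | $w(a)$ | $M(s)$ |
|---|---|---|
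| (i) real Ginibre | $e^{-a^2/2}$ | $2^{s/2}\,\Gamma(\frac s2)$ |
| (ii) inverse real Ginibre | $a^{-N-1}e^{-1/(2a^2)}$ | $2^{-s/2}\,\Gamma(\frac{N+1-s}2)$ |
| (iii) $N\times N$ block of a Haar matrix in $\mathrm O(N+n)$ | $(1-a^2)^{n/2-1}\mathbf 1_{a<1}$ | $\Gamma(\frac s2)/\Gamma(\frac{s+n}2)$ |

The first two follow from the Gram–Schmidt procedure, applied to the columns and to the rows respectively of a Gaussian matrix. For the third, take the QR decomposition of an $(N+n)\times N$ Gaussian matrix. Its top block is a real Ginibre matrix, written as the truncation times an independent triangular matrix with independent diagonal entries $\chi_{N+n-j+1}$. Dividing joint Mellin transforms gives the claim.

Having a weight is preserved under independent products. If $X_2=Q_2R_2$, then $X_1Q_2$ is distributed as $X_1$ and is independent of $R_2$. So the QR diagonals multiply entrywise, and the functions $M$ multiply. In particular $w$ is a Meijer $G$-function for every product of the types above. The spherical ensemble is a product of types (ii) and (i).

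Theorem 1 now gives the following. *If $X$ has weight $w$, its eigenvalue PDF is (1.2), with $Z_N=2^N\prod_{j=1}^NM(j)$ and with $w_c$ given by (1.4).*

Previously $w_c$ was known explicitly for single matrices [8, 14, 17] and for two Ginibre factors [1]. For longer products it was expressed as an integral over $2\times2$ matrices, of dimension growing with the number of factors [10, 12]. As a check, for $w(a)=(1-a^2)^{-1/2}$ formula (1.4) gives $1/|1-z^2|$, the weight found in [17].

**Proposition 6.** *Suppose $t\mapsto w(e^t)$ is log-concave, and put $H(t)=w(re^t)w(re^{-t})/w(r)^2$. Let $w$, $r$ and $\delta>0$ vary so that $\delta\to0$ and $H(\delta s)\to e^{-s^2}$ for every real $s$. Then, uniformly in $\theta\in(0,\pi)$,*

$$w_c(re^{\mathrm i\theta})=w(r)^2\,e^{Y^2}\operatorname{erfc}(Y)\,(1+o(1)),\qquad Y=\frac{\sin\theta}\delta. \tag{4.1}$$

*Proof.* The function $H$ is even and log-concave, with $H(0)=1$. So it is non-increasing in $|t|$, and eventually $H(\delta s)\le e^{-|s|/2}$ for all $|s|\ge1$.

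Put $h(u)=H(\operatorname{arsinh}\delta u)$. Monotonicity gives $h(u)\to e^{-u^2}$ uniformly. Also $\int h=\int H(\delta s)\cosh(\delta s)\,ds\to\sqrt\pi$, so the convergence holds in $L^1$ as well.

By (1.4), $w_c/w(r)^2=\mathbb E\,h(YC)$. The density of $YC$ is at most $1/(\pi Y)$. Hence this expectation differs from (2.6) by $o(1)\min(1,1/Y)$. Finally, (2.6) is bounded below by a positive multiple of $\min(1,1/Y)$. $\square$

Log-concavity holds for types (i) and (ii), and for type (iii) with $n\ge2$. It is preserved by convolution, and so holds for their products.

For a fixed number $m$ of Ginibre factors, the standard asymptotics of the Meijer $G$-function [23] give $w(a)\sim c\,a^{(1-m)/m}\exp(-\frac m2a^{2/m})$ as $a\to\infty$. The proposition applies with $\delta=\sqrt{m/2}\;r^{-1/m}$. Thus, as $r\to\infty$ and uniformly in $\theta$,

$$w_c(re^{\mathrm i\theta})\sim c^2\,r^{2/m-2}\,e^{-mr^{2/m}}\,e^{Y^2}\operatorname{erfc}(Y),\qquad Y=\sqrt{2/m}\;r^{1/m}\sin\theta. \tag{4.2}$$

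This is the asymptotic form sought in [11, §2.5] for Ginibre products. For spherical and truncated factors the relevant limit is $N\to\infty$, and the hypothesis of Proposition 6 is verified in the next proof.

### 4.2 Correlations in the neighbourhood of the real axis

Local limits for products were obtained in the complex case by Liu and Wang [21], and recently in the quaternion case by Atacan, Aygün and Lee [2]. For a fixed number of real Ginibre factors, FitzGerald and Simm [28] found the limits for the real eigenvalues. Formula (4.1) lets us include the complex eigenvalues. The argument also allows all three types of factor, and a growing number of them.

Give each factor of type (i) or (ii) the size $N$, and each factor of type (iii) the size $\min(n,N)$. Let $\Lambda$ be the sum of these sizes.

**Theorem 7.** *Let $N\to\infty$ through even values. Let $X$ be a product of independent matrices of types (i)–(iii), with $n\ge2$ in every truncation. The factors may depend on $N$, provided $\Lambda\to\infty$ and $\Lambda=o(N^2)$. Consider either of the following cases.*

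- *Bulk: $s_0/N\to\tau\in(0,1)$.*
- *Edge: $s_0=N$, and there is no factor of type (ii).*

*Put $\mu=(\log M)'(s_0)$ and $\delta^2=(\log M)''(s_0)$. Rescale the eigenvalues with positive real part by $\lambda\mapsto(\log\lambda-\mu)/(\sqrt2\,\delta)$. Then all their correlation functions, real, complex and mixed, converge locally uniformly to those of the real bulk, respectively real edge, limit of the real Ginibre ensemble.*

For instance, any $m=o(N)$ Ginibre factors are allowed. The negative axis is covered by the symmetry $X\mapsto-X$.

*Proof.* **The kernel.** Put $\omega(x)=w(|x|)$ on $\mathbb R$, and $\omega(z)=\omega(\bar z)=\sqrt{w_c(z)}$ for $z\in\mathbb C_+$. We use [4, Theorem 4], which for even $N$ states the following about a PDF of the form (1.2). Its correlation functions are Pfaffians with kernel

$$\begin{bmatrix}D(\gamma,\gamma')&S(\gamma,\gamma')\\-S(\gamma',\gamma)&I(\gamma,\gamma')+\mathcal E(\gamma,\gamma')\end{bmatrix},\qquad D(\gamma,\gamma')=2\,\omega(\gamma)\omega(\gamma')\sum_{p,q=0}^{N-1}(U^{-1})_{qp}\,\gamma^p\gamma'^{\,q},$$

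where

$$U_{pq}=\iint_{\mathbb R^2} x^px'^{\,q}\operatorname{sgn}(x'-x)\,\omega(x)\omega(x')\,dx\,dx'+4\int_{\mathbb C_+}r^{p+q}\sin((q-p)\theta)\,w_c(z)\,d^2z.$$

Here $S=\epsilon_2D$ and $I=\epsilon_1\epsilon_2D$, with the subscript naming the variable acted on. The operator is $\epsilon f(x)=\frac12\int f(x')\operatorname{sgn}(x'-x)\,dx'$ at real points, and $\epsilon f(z)=\mathrm if(\bar z)$ on $\mathbb C_+$. The term $\mathcal E$ is $\frac12\operatorname{sgn}(\gamma-\gamma')$ if both points are real, and zero otherwise.

The two terms of $U_{pq}$ are the contributions $A$ and $B$ from the proof of Proposition 2, integrated against $4\alpha_1^p\alpha_2^q\,w(\alpha_1)w(\alpha_2)$. So (3.7) gives

$$U_{pq}=4M(p+1)M(q+1)J_{pq}.$$

Put $\phi_j(\gamma)=\gamma^j\omega(\gamma)/M(j+1)$. By (3.8),

$$D(\gamma,\gamma')=\frac12\sum_{j=0}^{N-2}\big(\phi_j(\gamma)\phi_{j+1}(\gamma')-\phi_{j+1}(\gamma)\phi_j(\gamma')\big). \tag{4.3}$$

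For Ginibre and truncated products this structure appears in [12, 13].

For $x>0$ let $\Phi_j(x)=\int_0^x\phi_j$, which lies in $[0,1]$. By parity, $\epsilon\phi_j(x)=\mathbf 1_{j\text{ odd}}-\Phi_j(x)$. Summation by parts in (4.3) gives

$$S(\gamma,x)=\frac12\sum_{j=0}^{N-2}(\phi_{j+1}-\phi_j)(\Phi_j+\Phi_{j+1})-\frac12\phi_{N-1}\Phi_{N-1}+\frac12\phi_0(1+\Phi_0), \tag{4.4}$$

with each $\phi$ evaluated at $\gamma$ and each $\Phi$ at $x$.

For two real points, $I(x,x')=\int_x^{x'}S(u,x)\,du$. Every other value of $S$ or $I$ is a constant multiple of (4.3) or (4.4), with some arguments conjugated or interchanged. It therefore suffices to find the limits of these two sums.

**Gaussian approximation.** For $|s-s_0|\le cN$, with $c>0$ small, the table and the usual bounds on polygamma functions give

$$(\log M)''(s)\asymp\Lambda/N^2,\qquad (\log M)'''(s)=O(\Lambda/N^3).$$

Thus $\delta\to0$ and $N\delta\asymp\sqrt\Lambda\to\infty$. Define the log-concave probability density

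$$g(\xi)=\delta\,e^{s_0(\mu+\delta\xi)}\,w(e^{\mu+\delta\xi})/M(s_0).$$

Its moment generating function is $L(\kappa)=e^{-\kappa\mu/\delta}M(s_0+\kappa/\delta)/M(s_0)$. Taylor's theorem gives $\log L(\kappa)\to\kappa^2/2$ and $(\log L)'(\kappa)\to\kappa$, locally uniformly.

So $g$ converges weakly to the standard normal density, and by log-concavity it converges locally uniformly. At $r=e^{\mu+\delta\xi}$ we have

$$H(\delta s)=g(\xi+s)g(\xi-s)/g(\xi)^2\to e^{-s^2}.$$

Proposition 6 therefore applies, uniformly for bounded $\xi$.

**The limit.** Write $\gamma=e^{\mu+\delta\zeta}$, with $\zeta=\xi+\mathrm i\eta$ in a compact set, and put $\kappa_j=\delta(j+1-s_0)$. Then

$$\delta\gamma e^{-\mathrm is_0\delta\eta}\,\phi_j(\gamma)=\psi_{N,\zeta}(\kappa_j),\qquad \psi_{N,\zeta}(\kappa):=g(\xi)\,\frac{\omega(\gamma)}{w(|\gamma|)}\,\frac{e^{\kappa\zeta}}{L(\kappa)}.$$

The prefactor supplies exactly the Jacobian of the change of variables. In the Pfaffian it occurs once for a real point, giving $\delta\gamma$. For a complex point it occurs together with its conjugate, giving $\delta^2|\gamma|^2$.

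By (4.1), $\psi_{N,\zeta}$ converges in $C^1$ on compact $\kappa$-intervals to

$$\psi_\zeta(\kappa)=(2\pi)^{-1/2}e^{-\xi^2/2}\big(e^{\eta^2}\operatorname{erfc}|\eta|\big)^{1/2}e^{\kappa\zeta-\kappa^2/2}.$$

To control the tails, fix $T>4\sup|\zeta|$. By convexity, for large $N$ we have $|(\log L)'|\ge2|\zeta|$ wherever $|\kappa|\ge T$ and $L$ is finite. There $|\psi_{N,\zeta}|$ decreases in $|\kappa|$, and

$$|\partial_\kappa\psi_{N,\zeta}|\le3\,\big|\partial_\kappa|\psi_{N,\zeta}|\big|.$$

So the supremum and the total variation on each tail are at most $3|\psi_{N,\zeta}(\pm T)|$. This tends to zero as $N\to\infty$ and then $T\to\infty$.

At $x=e^{\mu+\delta\xi'}$ we have $\Phi_j(x)=\int_{-\infty}^{\xi'}g(u)e^{\kappa_ju}\,du/L(\kappa_j)$. For bounded $\kappa_j$ and $\xi'$, this differs by $o(1)$ from $\mathcal N(\xi'-\kappa_j)$, where $\mathcal N$ is the standard normal distribution function.

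The grid $\kappa_j$ has mesh $\delta\to0$, and its left end tends to $-\infty$. Its right end tends to $\kappa_*=\infty$ in the bulk, and equals $\kappa_*=0$ at the edge. Hence (4.3) and (4.4), with their prefactors, are Riemann–Stieltjes sums converging to

$$\frac12\int_{-\infty}^{\kappa_*}\big(\psi_\zeta\,d\psi_{\zeta'}-\psi_{\zeta'}\,d\psi_\zeta\big)$$

and

$$\int_{-\infty}^{\kappa_*}\mathcal N(\xi'-\kappa)\,d\psi_\zeta(\kappa)-\frac12\psi_\zeta(\kappa_*)\,\mathcal N(\xi'-\kappa_*)$$

respectively. The convergence is locally uniform, and the limits do not depend on the factors.

For a single Ginibre factor, $e^\mu=\sqrt{s_0}+o(1)$ and $\sqrt2\,\delta e^\mu\to1$. Our rescaling is then asymptotically $\lambda\mapsto\lambda-\sqrt{s_0}$. The limits are therefore the real bulk and real edge limits of [4]. $\square$

On the basis of the plasma analogy, [11, §3] predicts that for products the complex moments of the screening cloud vanish in the limit near the real axis. For the real Ginibre bulk limit this was verified in [14, Prop. 4.8]. Theorem 7 thus confirms the prediction in the bulk for the real products it covers.
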